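# Long-Run Optimal Investment with Nearly Perfectly Correlated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With power utility, a market driven by two perfectly correlated factors is solved by one linear equation. Bichuch and Fouque showed that, on a fixed horizon, this solution stays accurate when the factor correlation is $1-\varepsilon$. We determine what happens on long horizons. We consider one stock with a smooth bounded Sharpe ratio, and two unit-volatility factors with analytic mean-reverting drifts, equally correlated with the stock. We identify the limit of the optimal long-run growth rate as $\varepsilon\to0$. It is given by the linear equation unless the two drifts are translates of each other, in which case a non-linear boundary layer also enters. For such factors we obtain three further results. If their stationary law is log-concave, the rate has an expansion to all orders in $\varepsilon$. Under a weaker stability condition, the expansion holds up to a sharp order set by a moment Lyapunov function. If the law is not log-concave and risk aversion exceeds one, there are Sharpe ratios for which the rate is discontinuous at $\varepsilon=0$ from every initial state. If, moreover, the stock is correlated with the factors, the zeroth order strategy can drive the certainty equivalent to zero exponentially fast beyond horizons of order $\log(1/\varepsilon)$.

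**AMS subject classification** 91G10, 93E20, 35B25, 37H15.

**JEL subject classification** G11.

**Keywords** Optimal investment, long-run growth rate, stochastic volatility, singular perturbation, moment Lyapunov exponent.

## 1 Introduction

Merton's portfolio problem [15] leads to a non-linear HJB equation once returns and volatility depend on random factors. For power utility and a single factor, the distortion transformation of Zariphopoulou [20] makes this equation linear. With several factors it does so only for special correlation structures [2].

Bichuch and Fouque [4] treat two factors on a common time scale by perturbing the case of perfect correlation, where the transformation still applies. For correlation $1-\varepsilon$ and a fixed horizon, they approximate the value function up to $O(\varepsilon^2)$ by solving linear equations. They also show that the optimal strategy $\pi^0$ of the perfectly correlated model loses only $O(\varepsilon^2)$. The constants depend on the horizon.

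Hedging against factors matters most over long horizons, where the relevant quantity is the exponential growth rate $\Lambda(\varepsilon)$ of the value function [6]. For non-degenerate factors, this rate solves an ergodic Bellman equation [9], and its parameter sensitivities are studied in [16]. Perfect correlation is a degenerate limit, outside this theory. Small-noise limits of degenerate ergodic control problems are considered in [19], for instance for asymptotically flat diffusions.

Our aim is to decide whether the perfectly correlated model describes the long-run problem. We work under Assumption A below, with both factors having the same correlation $\rho$ with the stock. We call the factors *twins* if their drifts coincide up to a translation. The results are as follows.

1. The limit $\Lambda(0+)$ exists (Theorem 6). If the factors are not twins, it is given by the generalized principal eigenvalue of the linear operator of [4]. For twins it is the larger of such an eigenvalue and the eigenvalue of a boundary layer problem. We bracket the latter using a convex function $G$ computed from a one-dimensional linear equation. The bracket is exact when $\rho=0$.
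2. For twins under a stability condition, $\Lambda(\varepsilon)$ has a Taylor expansion up to any order below $\kappa/2$, where $\kappa$ is the positive root of $G(s)=G(0)$. This order is sharp (Theorems 7 and 8).
3. For twins with a non-monotone drift and risk aversion above one, there are Sharpe ratios for which the perfectly correlated model gives the wrong rate from every initial state. If $\rho\ne0$, the strategy $\pi^0$ can be exponentially worse than holding cash once the horizon exceeds $C\log(1/\varepsilon)$ (Theorem 9). Monotonicity of the drift is exactly the condition that excludes a discontinuity for all investors and Sharpe ratios (Corollary 10).

The main idea is to study the gap between the two factors under the measure with which the investor weighs scenarios. Under the physical measure, common noise pulls twins together. Under the investor's measure it may push them apart, and then a gap of size $\sqrt\varepsilon$ becomes macroscopic in time $\log(1/\varepsilon)$.

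Several ingredients come from earlier work. Moment Lyapunov functions and the associated power-type barriers go back to [1, 3], and power tails for noisy synchronized systems appear in [18]. Kifer [11, 12] showed that unstable exponents enter the small-noise limit of principal eigenvalues over deterministic flows; see [14] for recent results. The closest work is that of Freidlin and Koralov [5]. They perturb a diffusion that has invariant hypersurfaces and is elliptic away from them, and derive metastable time scales from a root analogous to $\kappa$. Our equation has a potential and a non-linearity, it is degenerate everywhere, and the object of study is its ergodic constant. As in [4], the proofs rest on sub- and super-solutions.

Section 2 introduces the model and the limiting problems. Section 3 identifies $\Lambda(0+)$, and Section 4 gives the order of accuracy. Section 5 constructs the markets in which the approximation fails.

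## 2 The Two-Factor Model on a Long Horizon

The market consists of a bond with zero interest rate and a stock driven by $Z=(Z_1,Z_2)$:
$$
\frac{dS}{S}=\sigma(Z)\big(\lambda(Z)\,dt+dW\big),\qquad dZ_i=\alpha_i(Z_i)\,dt+dB_i,\quad i=1,2.
$$
Here $\sigma>0$, $d\langle W,B_i\rangle=\rho\,dt$ and $d\langle B_1,B_2\rangle=(1-\varepsilon)\,dt$, with $|\rho|<1$ and $0\le\varepsilon<1-\rho^2$. A factor with volatility $\beta_i>0$ is brought to this form by the change of variable $\int dz/\beta_i$. The following assumption is in force throughout.

**Assumption A.** The Sharpe ratio $\lambda$ and all its derivatives are bounded. The drifts $\alpha_i$ are real analytic, their derivatives of every order $\ge1$ are bounded, and $\alpha_i'\le-c_0<0$ outside a compact set.

Examples are the Ornstein–Uhlenbeck drift and the two-regime drift $-z+2\tanh z$. For twins we translate $z_2$ so that $\alpha_1=\alpha_2=\alpha$.

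A strategy is a progressively measurable, a.s. square integrable exposure $\pi$, and wealth follows $dX=\pi X(\lambda\,dt+dW)$. The utility is $x^p/p$ with $p<1$, $p\neq0$. Set
$$
\Gamma=\frac p{1-p},\qquad q=\frac1{1+\Gamma\rho^2},\qquad m=\min(1,1+\Gamma),\qquad C_0=\tfrac12\sup|\Gamma\lambda^2| .
$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 The Logarithmic Form of the HJB Equation

By standard verification results (see [17]), the value with horizon $T$ is $\frac{x^p}{p}e^{u^\varepsilon(T,z)}$. Here $u^\varepsilon$ is the classical solution, bounded on finite horizons, of $\partial_Tu=H_\varepsilon[u]$, $u(0,\cdot)=0$, with
$$
H_\varepsilon[f]=\tfrac12\operatorname{tr}(a\nabla^2f)+\tfrac12\nabla f\cdot\hat a\nabla f+\sum_i(\alpha_i+\Gamma\rho\lambda)\partial_if+\tfrac\Gamma2\lambda^2,
$$
$$
a=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix},\qquad \hat a=a+\Gamma\rho^2\begin{pmatrix}1&1\\1&1\end{pmatrix}.
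$$
The certainty equivalent is $xe^{u^\varepsilon/p}$. Positivity of the correlation matrix and a direct computation give
$$
\hat a\ge ma,\qquad \hat a-\frac aq=\Gamma\rho^2\varepsilon\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{1}
$$
Put $y=z_1$, $\xi=z_2-z_1$ and $F(y,\xi)=\alpha_2(y+\xi)-\alpha_1(y)$. Then
$$
H_\varepsilon[f]=\tfrac12(f_{yy}+f_y^2)+\alpha_1f_y+Ff_\xi+\tfrac\Gamma2(\lambda+\rho f_y)^2+\varepsilon\big(f_{\xi\xi}+f_\xi^2-f_{y\xi}-f_yf_\xi\big).\tag{2}
$$

Any operator $H$ of this quadratic form satisfies, with $D=\nabla(f-g)$,
$$
H[g+\chi(f-g)]=\chi'H[f]+(1-\chi')H[g]+\tfrac12\chi''\,D\cdot aD-\tfrac12\chi'(1-\chi')\,D\cdot\hat aD.\tag{3}
$$
In particular $H$ is convex. The last two terms have a nonpositive sum for the following two choices of $\chi$.

- The *soft maximum* $f\oplus g=\frac1m\log(e^{mf}+e^{mg})$, by (1).
- A *smooth minimum*: $\chi$ is concave, with $\chi(t)=t$ for $t\le-1$ and $\chi(t)=0$ for $t\ge1$.

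We also use Bernstein's interior estimate [9, Lemma 2.4]. If $a$ and $\hat a$ are positive definite, the gradient of a solution of $H[w]=\Lambda$ is bounded on compact sets in terms of $|\Lambda|$, the ellipticity constants, and local $C^1$ bounds on the coefficients. The same proof applies to $H[w]=\delta w$ when $\delta>0$ and $\delta w$ is bounded.

**Lemma 1.** *Let $\varepsilon>0$. There are a constant $|\Lambda(\varepsilon)|\le C_0$ and a smooth function $w^\varepsilon$ of at most logarithmic growth such that $H_\varepsilon[w^\varepsilon]=\Lambda(\varepsilon)$ and*
$$
\Lambda(\varepsilon)=\lim_{T\to\infty}u^\varepsilon(T,z)/T\quad\text{for all } z.
$$
*(a) If $H_\varepsilon[f]\le\gamma$ on $\mathbb R^2$ and $f\to+\infty$ at infinity, then $\Lambda(\varepsilon)\le\gamma$.*

*(b) If $H_\varepsilon[f]\ge\gamma$ on a nonempty open set, and $f\to-\infty$ at its boundary and at infinity, then $\Lambda(\varepsilon)\ge\gamma$.*

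*Proof.* The equation $\delta w_\delta=H_\varepsilon[w_\delta]$ has a smooth solution between the constant barriers $\pm C_0/\delta$ (solve on balls [13] and pass to the limit). For large $N$ and then large $R$, we have $\pm H_\varepsilon[\pm N\log|z|]<-C_0$ on $|z|\ge R$. The maximum principle and Bernstein's estimate bound $|w_\delta-w_\delta(0)|$ by $C\log(2+|z|)$, uniformly in $\delta$. A subsequential limit gives $(w^\varepsilon,\Lambda(\varepsilon))$.

For $f$ as in (a), the maximum principle gives $u^\varepsilon(T,\cdot)\le f-\inf f+\gamma T$. For $f$ as in (b), it gives $u^\varepsilon(T,\cdot)\ge f-\sup f+\gamma T$. For small $c$, $H_\varepsilon[c|z|^2]$ is bounded above. By convexity, $(1\mp\delta)w^\varepsilon\pm\delta c|z|^2$ are therefore functions of these two types with $\gamma=\Lambda(\varepsilon)+O(\delta)$. This proves the limit, and then (a) and (b). ∎

### 2.2 Perfect Correlation

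At $\varepsilon=0$ we have $H_0[q\log\Psi]=q\mathcal L\Psi/\Psi$, where
$$
\mathcal L=\tfrac12\partial_{yy}+(\alpha_1+\Gamma\rho\lambda)\partial_y+F\partial_\xi+\frac{\Gamma\lambda^2}{2q}.
$$
Let $P_t$ be the Feynman–Kac semigroup of $\mathcal L$. Then $u^0(T,\cdot)=q\log P_T1$. The zeroth order strategy of [4], with time $\tau$ remaining, is
$$
\pi^0(\tau,z)=\frac{\lambda(z)+\rho\,u^0_y(\tau,z)}{1-p}.
$$

For twins the diagonal $\{\xi=0\}$ and its complement are both invariant. Let $\Omega=\{\xi\ne0\}$ for twins and $\Omega=\mathbb R^2$ otherwise. The rate of *separated* factors is
$$
\Lambda_{\rm sep}=\inf\{\gamma:\ H_0[f]\le\gamma\text{ on }\Omega\text{ for some }f\in C^2(\Omega)\}\in[-\infty,C_0].
$$
This is $q$ times the generalized principal eigenvalue of the linear operator $\mathcal L$ on $\Omega$.

For twins, write $\bar\lambda(y)$ for the restriction of $\lambda$ to the diagonal, and set $b=\alpha+\Gamma\rho\bar\lambda$. Define $G(s)$ as $q$ times the top eigenvalue of
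$$
\tfrac12\partial_{yy}+b\,\partial_y+\frac{\Gamma\bar\lambda^2}{2q}+s\alpha'\qquad\text{in }L^2\big(e^{2\int b}dy\big).\tag{4}
$$
Let $e^{w_s/q}$ be the positive eigenfunction. Let $\nu_s$ be the invariant law of
$$
A_s=\tfrac12\partial_{yy}+(b+w_s'/q)\partial_y .
$$
The operator $A_0$ generates the factor under the investor's measure. The corresponding moment Lyapunov function of the gap is $(G(s)-G(0))/q$.

**Lemma 2.** *For twins, $G$ is convex and analytic, and $G'(s)=q\int\alpha'\,d\nu_s$. The functions $(1+|y|)w_s'$ and $w_s''$ are bounded, and all derivatives of $w_s$ have polynomial growth. On the diagonal, $u^0(T,z)/T\to G(0)$.*

*Proof.* The operator (4) is unitarily equivalent to $\frac12\partial_{yy}-\frac12b^2$ plus a bounded potential. It has compact resolvent and a simple top eigenvalue. The claims on $G$ follow from the Rayleigh formula and analytic perturbation theory [10].

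The function $v=w_s'$ solves
$$
\tfrac12v'+\frac{v^2}{2q}+bv+\tfrac\Gamma2\bar\lambda^2+qs\alpha'=G(s).\tag{5}
$$
For large $C$ and $R$, the region $\{y\ge R,\ |v|\le C/y\}$ is backward invariant for (5), because $-b\ge cy$ there. Hence some solution stays in it on $[R,\infty)$. The corresponding solution of the eigenvalue equation has polynomial growth, so it is square integrable at $+\infty$. Such a solution is unique up to a factor, since $+\infty$ is in the limit point case. Thus $|w_s'|\le C/y$ for $y\ge R$, and likewise at $-\infty$.

The other bounds follow from (5). The last claim follows from the convexity argument of Lemma 1, applied to $w_0$. ∎

### 2.3 The Boundary Layer Around the Diagonal

For twins, set $\eta=\xi/\sqrt\varepsilon$. In the variables $(y,\eta)$, the coefficients of (2) converge locally, with all derivatives, to those of the *tangent* operator
$$
H_{\rm tan}[f]=\tfrac12f_{yy}+\frac{f_y^2}{2q}+bf_y+\tfrac\Gamma2\bar\lambda^2+\alpha'(y)\eta f_\eta+f_{\eta\eta}+f_\eta^2 .
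$$
This operator is elliptic, and no distortion power linearizes it unless $\rho=0$. Define
$$
\Lambda_{\rm tan}=\inf\{\gamma:\ H_{\rm tan}[f]\le\gamma\text{ on }\mathbb R^2\text{ for some }f\in C^2(\mathbb R^2)\}.
$$

**Lemma 3.** *For twins,*
$$
\min_{-\max(1,1/q)\le s\le0}G(s)\ \le\ \Lambda_{\rm tan}\ \le\ \min_{-\min(1,1/q)\le s\le0}G(s).\tag{6}
$$
*In particular, $\Lambda_{\rm tan}=G(0)$ if $G'(0)\le0$, and $\Lambda_{\rm tan}<G(0)$ if $G'(0)>0$.*

*Proof.* Let $(Y_t,\eta_t)$ have generator $\mathcal T_s=A_s+\alpha'\eta\,\partial_\eta+\partial_{\eta\eta}$, and put $I_t=\int_0^t\alpha'(Y_\tau)d\tau$. Given $Y$, the variable $\eta_t$ is Gaussian with variance $\Sigma_t^2=2\int_0^te^{2(I_t-I_\tau)}d\tau$. For $d>0$ and $g=d\log h$,
$$
H_{\rm tan}[w_s+g]=G(s)-qs\alpha'+d\,\frac{\mathcal T_sh}h+\Big(\frac1q-\frac1d\Big)\frac{g_y^2}2+\Big(1-\frac1d\Big)g_\eta^2.\tag{7}
$$

*Upper bound.* Take $d=\min(1,q)$ and $s\in[-d/q,0]$, so that $\theta=-qs/d\in[0,1]$. Fix a nonzero $\varphi\in C_c^\infty$ with $\varphi\ge0$. For $t\ge1$ we have $\Sigma_t\ge ce^{I_t}$, and so
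$$
\mathbb E[\varphi(Y_t,\eta_t)\mid Y]\le C\min(1,\Sigma_t^{-1})\le Ce^{-\theta I_t}.
$$
Hence $h=\int_0^\infty e^{-\delta t}\,\mathbb E[e^{\theta I_t}\varphi(Y_t,\eta_t)]\,dt$ is bounded for every $\delta>0$. It is smooth and positive, and $(\mathcal T_s+\theta\alpha')h\le\delta h$. By (7), $\Lambda_{\rm tan}\le G(s)+d\delta$.

*Lower bound.* Take $d=\max(1,q)$ and suppose $H_{\rm tan}[w_s+g]\le\gamma$. By (7),
$$
\exp\Big\{\frac{g(Y_t,\eta_t)+(G(s)-\gamma)t-qsI_t}{d}\Big\}
$$
is a supermartingale. Let $\mu=G'(s)/q$. By ergodicity, the event $\{|Y_T|\le1,\ \sup_{t\le T}|I_t-\mu t|\le\delta T\}$ has probability bounded below as $T\to\infty$. On this event,
$$
\mathbb P(|\eta_T|\le1\mid Y)\ge cT^{-1/2}e^{-(\mu^++2\delta)T}
$$
when $\eta_0=0$. Letting $T\to\infty$ and then $\delta\to0$ gives $\gamma\ge G(s)-qs\mu-d\mu^+$.

Now let $s$ minimize $G$ on $[-d/q,0]$. Then $\mu=0$, or $s=0$ and $\mu\le0$, or $s=-d/q$ and $\mu\ge0$. In each case $qs\mu+d\mu^+=0$. ∎

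## 3 Identification of the Limit

### 3.1 Building Blocks for Super-Solutions

Let $R\ge N\ge1$ and $0\le\varepsilon\le\bar\varepsilon\le1$. For twins define
$$
r^2=\xi^2+\bar\varepsilon,\qquad \ell_{\bar\varepsilon}=\tfrac12\log\frac{r^2}{1+\xi^2},\qquad \theta_R=\tfrac12\log(R^2+|z|^2),
$$
$$
\omega^\pm_{s,\bar\varepsilon}=w_s(y)+qs\,\ell_{\bar\varepsilon}(\xi)\pm N\theta_R(z).
$$
When $\bar\varepsilon=0$, these are functions on $\Omega$.

**Lemma 4.** *For twins, with $c,C$ depending only on $s$ and the model,*
$$
\pm\big(H_\varepsilon[\omega^\pm_{s,\bar\varepsilon}]-G(s)\big)\le C\Big(|\xi|\wedge1+\frac{\bar\varepsilon}{r^2}+\varepsilon+\frac NR\Big)-\frac{cN|z|^2}{R^2+|z|^2}.\tag{8}
$$
*If $\pm(\gamma-G(s))>0$, then for every large $N$ there are $R,\delta,L$ such that, for small $\varepsilon$, $\pm(H_\varepsilon[\omega^\pm_{s,\bar\varepsilon}]-\gamma)\le0$ outside the two sets*
$$
K=\{|z|\le R,\ |\xi|\ge\delta\},\qquad E=\{|z|\le R,\ |\xi|\le L\sqrt{\bar\varepsilon}\}.
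$$

*Proof.* We have $|\ell'|\le1/r$, $|\ell''|\le2/r^2$ and $|F-\alpha'\xi|\le C\min(|\xi|,\xi^2)$. Thus
$$
F\ell'=\alpha'(1-\bar\varepsilon/r^2)+O(|\xi|\wedge1).
$$
Also $\lambda-\bar\lambda=O(|\xi|\wedge1)$. Inserting these in (2) and using (5) gives the first three error terms of (8).

The term $\pm N\theta_R$ contributes $\pm N\sum_i\alpha_iz_i/(R^2+|z|^2)+O(N/R)$, and $\sum_i\alpha_iz_i\le C-c|z|^2$. This proves (8).

For large $N$ the right side of (8) is negative on $|z|\ge R$. On the rest of the complement of $K\cup E$, it is made small by the choice of $R,\delta,L$. ∎

We always take $N$ so large that $N\theta_R$ dominates the logarithmic growth of $w_s$ and $w_0$. Taking $\bar\varepsilon=\varepsilon\to0$ in the variables $(y,\eta)$ shows that
$$
\omega^{\rm tan}_s=w_s(y)+\tfrac{qs}2\log(1+\eta^2)+N\theta_R(y,y)
$$
satisfies $H_{\rm tan}[\omega_s^{\rm tan}]\le\gamma$ outside a compact set, whenever $\gamma>G(s)$.

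If the factors are not twins, we read $\omega^+_{s,\bar\varepsilon}=N\theta_R$ and $G=-\infty$. The same computation gives $H_\varepsilon[\omega^+]\le\gamma$ outside a ball, for any prescribed $\gamma$.

**Lemma 5.** *If $\gamma>\max(\Lambda_{\rm sep},G(s))$, there is $k\in C_c^2(\Omega)$ with $H_0[\omega^+_{s,0}+k]\le\gamma$ on $\Omega$. For twins, if $\gamma>\max(\Lambda_{\rm tan},G(s))$, there is $k^{\rm tan}\in C_c^2(\mathbb R^2)$ with $H_{\rm tan}[\omega^{\rm tan}_s+k^{\rm tan}]\le\gamma$ on $\mathbb R^2$.*

*Proof.* Write $H$ and $\omega$ for the operator and the weight in either case. Choose a second weight $\omega'$ with a much larger $N$ and a nearby exponent $s'$. Take $s'<s$ in the first case and $s'>s$ in the second. Then $\omega'-\omega\to+\infty$ outside compact subsets of the domain, and $H[\omega],H[\omega']\le\gamma$ outside some compact set $K'$.

Choose $g$ with $\sup H[g]<\gamma$. By (3), $f=(g+M)\oplus\omega'$ satisfies $H[f]\le\gamma$ everywhere for large $M$, because the weight of $g$ tends to one uniformly on $K'$.

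For large $M'$, the smooth minimum of $f$ and $\omega+M'$ equals $f$ near $K'$. Hence it satisfies the same inequality everywhere. Since $f\ge\omega'$, it equals $\omega+M'$ outside a compact set. ∎

### 3.2 The Limit Theorem

The two corrections in Lemma 5 live at gaps of order $1$ and $\sqrt\varepsilon$, respectively. They can therefore be added to one weight without interacting, which gives an upper bound on $\Lambda(\varepsilon)$. For the lower bound we show that each limiting problem survives the perturbation.

**Theorem 6.** *Under Assumption A, for all $p<1$, $p\neq0$, and $|\rho|<1$,*
$$
\Lambda(0+)=\lim_{\varepsilon\downarrow0}\Lambda(\varepsilon)=\begin{cases}\Lambda_{\rm sep}&\text{if the factors are not twins,}\\ \max(\Lambda_{\rm sep},\Lambda_{\rm tan})&\text{if they are twins.}\end{cases}
$$
*For twins, $\Lambda_{\rm tan}$ obeys (6), and it equals $\min_{[-1,0]}G$ when $\rho=0$.*

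*Proof.* Put $\Lambda_*=\liminf_{\varepsilon\to0}\Lambda(\varepsilon)$.

#### 3.2.1 The upper bound

Let $\gamma$ exceed the claimed limit. For twins, Lemma 3 provides $s$ with $G(s)<\gamma$. Using Lemma 5, set
$$
f_\varepsilon=\omega^+_{s,\varepsilon}+k(y,\xi)+k^{\rm tan}(y,\xi/\sqrt\varepsilon),\tag{9}
$$
omitting the last term for non-twins. There are three regions.

- On $K\cup\operatorname{supp}k$, $H_\varepsilon[f_\varepsilon]$ converges uniformly to $H_0[\omega^+_{s,0}+k]\le\gamma$.
- On $E$ and the support of the last term, it converges uniformly in $(y,\eta)$ to $H_{\rm tan}[\omega_s^{\rm tan}+k^{\rm tan}]\le\gamma$.
- Elsewhere it is at most $\gamma$, by Lemma 4.

Lemma 1(a) gives $\limsup\Lambda(\varepsilon)\le\gamma$.

#### 3.2.2 The lower bound from the boundary layer

For twins, consider $w^\varepsilon-w^\varepsilon(0)$ in the variables $(y,\eta)$. These functions solve uniformly elliptic equations whose coefficients converge to those of $H_{\rm tan}$. By the Bernstein and Schauder estimates, a subsequence converges in $C^2_{\rm loc}$ to a solution of $H_{\rm tan}[w]=\Lambda_*$. Thus $\Lambda_{\rm tan}\le\Lambda_*$. By Lemma 3, we may fix $s$ with $G(s)\le\Lambda_*$.

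#### 3.2.3 The lower bound from separated factors

It remains to show $\Lambda_{\rm sep}\le\Lambda_*$. For twins with affine drift, the functions $n\log|\xi|$ give $\Lambda_{\rm sep}=-\infty$. We exclude this case from now on.

*Step 1: hypoellipticity.* Let $X_0$ be the drift field of $\mathcal L$, and let $Y_j$ be its $j$-fold bracket with $\partial_y$. The $\xi$-component of $Y_j$ is $\partial_y^jF$. By analyticity, it is nonzero for some $j\ge1$, unless $F(\cdot,\xi)$ is a constant $F_0$.

In the latter case $F_0\ne0$ on $\Omega$. Indeed, $F_0=0$ would make the factors twins, and for twins it would make $\alpha$ periodic. Also $\alpha_2$ is not affine, since otherwise the factors would be affine twins. The $\xi$-component of $[X_0,Y_j]$ is then $F_0\,\alpha_2^{(j+1)}(y+\xi)$, which is nonzero for some $j\ge1$.

So the parabolic Hörmander condition holds on $\Omega$. By [7, 8], $\mathcal L$ is hypoelliptic there, and $P=P_1$ has a continuous kernel $\mathsf p$ on $\Omega\times\Omega$.

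Exhaust $\Omega$ by finite unions of dyadic squares of side $2^{-n}$. Let $\mathsf p_n$ equal the minimum of $\mathsf p$ on each product of two such squares, and zero elsewhere. Then $\mathsf p_n\uparrow\mathsf p$ locally uniformly. The associated operators $Q_n$ have finite rank.

*Step 2: the spectral radius of $Q_n$ is at most $e^{\Lambda_*/q}$.* Let $\zeta>0$ be smaller than this radius. Approximating a Perron–Frobenius eigenfunction from below gives a nonzero $\varphi\in C_c^\infty(\Omega)$, $\varphi\ge0$, with $P\varphi>\zeta\varphi$ on $\operatorname{supp}\varphi$.

Add a constant to $w^\varepsilon$ so that $w^\varepsilon\ge q\log\varphi$, with equality at some point $z_\varepsilon$. For $\delta>0$ and $0\le t\le1$, let
$$
f=(w^\varepsilon+\Lambda(\varepsilon)t)\oplus(q\log\delta+C_0t),\qquad g=q\log P_t\frac{\varphi+\delta^2}{1+\delta}.
$$
By (3), $\partial_tf\ge H_\varepsilon[f]$, and $f$ is bounded below. The function $g$ is bounded with bounded spatial derivatives, so $\partial_tg\le H_\varepsilon[g]+C_\delta\varepsilon$. Moreover $f\ge g$ at $t=0$.

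The maximum principle, with $g$ penalized by a vanishing multiple of $\theta_1$, gives $f(1,z_\varepsilon)\ge g(1,z_\varepsilon)-C_\delta\varepsilon$. Let $\varepsilon\to0$ along a sequence with $\Lambda(\varepsilon)\to\Lambda_*$ and $z_\varepsilon\to z\in\operatorname{supp}\varphi$. Then let $\delta\to0$. We get
$$
e^{\Lambda_*/q}\varphi(z)\ge P\varphi(z)>\zeta\varphi(z),
$$
and so $\zeta<e^{\Lambda_*/q}$.

*Step 3: removing the truncation.* Fix $\Lambda_*<\gamma_0<\gamma_1<\gamma$, and put $\zeta_1=e^{\gamma_1/q}$ and $\zeta=e^{\gamma/q}$. By Lemma 4, $V=\exp(\omega^+_{s,0}/q)$ satisfies
$$
\mathcal LV\le(\gamma_0/q)V+\varphi_0
$$
for some nonnegative $\varphi_0\in C_c^\infty(\Omega)$. Therefore $PV\le e^{\gamma_0/q}V+C\int_0^1P_t\varphi_0\,dt$.

The integral is bounded. For twins it vanishes near the diagonal, because $e^{-Ct}\le\xi_t/\xi_0\le e^{Ct}$. Away from the diagonal, $V\to\infty$ at infinity. Thus $PV\le\zeta_1V$ outside a compact set $K_0\subset\Omega$ containing $\operatorname{supp}\varphi_0$.

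On bounded functions on $K_0$, consider the first return operator
$$
\mathcal R(\zeta)=\sum_{j\ge1}\zeta^{-j}\,\mathbf 1_{K_0}P(\mathbf 1_{K_0^c}P)^{j-1}\mathbf 1_{K_0}.
$$
Let $\mathcal R_n(\zeta)$ be the same operator with $Q_n$ in place of $P$. The $j$-th term has norm at most $C(\zeta_1/\zeta)^j$.

The functions $\mathsf p(z,\cdot)V$, for $z\in K_0$, have uniformly small integrals outside large compact subsets of $\Omega$. This follows from the bound on $\xi_t/\xi_0$ and moment bounds for the diffusion. Hence each term converges in norm, and $\mathcal R_n(\zeta)\to\mathcal R(\zeta)$ in norm. The limit is compact, so the spectral radii converge as well.

By Step 2,
$$
\sum_{i\ge0}\mathcal R_n(\zeta_1)^i=\mathbf 1_{K_0}\sum_{j\ge0}\zeta_1^{-j}Q_n^j\,\mathbf 1_{K_0}
$$
is bounded. Since $\mathcal R_n(\zeta)\le(\zeta_1/\zeta)\mathcal R_n(\zeta_1)$, the spectral radius of $\mathcal R(\zeta)$ is at most $\zeta_1/\zeta<1$. So $\sum_j\zeta^{-j}P^j\mathbf 1_{K_0}$ is bounded on $K_0$. Decomposing at the first entrance to $K_0$ bounds it by $CV$ on all of $\Omega$.

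It follows that $h=\int_0^\infty e^{-\gamma t/q}P_t\varphi_0\,dt\le CV$. This function solves $(\mathcal L-\gamma/q)h=-\varphi_0$, and it is smooth by Step 1. Hence $H_0[q\log(V+h)]\le\gamma$ on $\Omega$. As $\gamma>\Lambda_*$ was arbitrary, $\Lambda_{\rm sep}\le\Lambda_*$. ∎

**Remark 1.** For $p<0$, the proof also yields nearly optimal long-run strategies. With $f_\varepsilon$ from (9), use the bounded feedback $\pi=(\lambda+\rho\,\partial_yf_\varepsilon)/(1-p)$. Then $X_t^p\exp\{f_\varepsilon(Z_t)-t\sup H_\varepsilon[f_\varepsilon]\}$ is a supermartingale. So the growth rate of $\mathbb E X_T^p$ is at most $\gamma+o(1)$ as $\varepsilon\to0$, for any chosen $\gamma>\Lambda(0+)$.

## 4 The Order of Accuracy

In this section the factors are twins and
$$
G'(0)<0,\qquad \Lambda_{\rm sep}<G(0).\tag{10}
$$
Theorem 6 then gives $\Lambda(0+)=G(0)$. Define
$$
\kappa=\sup\{s>0:\ G(s)<G(0)\}\in(0,\infty].
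$$

### 4.1 The Expansion

**Theorem 7.** *For twins satisfying (10), there are constants $\Lambda_l$, $1\le l<\kappa/2$, such that for every $s\in(0,\kappa)$,*
$$
\Lambda(\varepsilon)=G(0)+\sum_{1\le l<s/2}\Lambda_l\,\varepsilon^l+O(\varepsilon^{s/2}).
$$
*They are computed from linear ordinary differential equations, and depend on $\lambda$ only through its Taylor coefficients along the diagonal.*

*Proof.* *Step 1: the formal series.* Give $\xi^j\varepsilon^l$ the weight $j+2l$. Let
$$
\Pi=\sum_{0<j+2l<s}u_{jl}(y)\,\xi^j\varepsilon^l,\qquad \hat\Lambda=G(0)+\sum_{1\le l<s/2}\Lambda_l\varepsilon^l .
$$
By (2), the coefficient of $\xi^j\varepsilon^l$ in $H_\varepsilon[w_0+\Pi]-\hat\Lambda$ is
$$
(A_0+j\alpha')u_{jl}+(j+2)(j+1)u_{j+2,l-1}-\Lambda_l\mathbf 1_{j=0}+g_{jl}.
$$
Here $g_{jl}$ involves only coefficients of lower weight, and the second term is absent when $l=0$. We set these expressions to zero in order of increasing weight, and of increasing $l$ within each weight. We work in the class of functions whose derivatives of all orders have polynomial growth.

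For $j\ge1$, conjugation by $e^{(w_j-w_0)/q}$ turns $A_0+j\alpha'$ into $A_j+(G(j)-G(0))/q$. As $j<\kappa$, the constant is negative. The resolvent of $A_j$ then gives a solution of polynomial growth.

For $j=0$, choose $\Lambda_l$ to center the source under $\nu_0$, and solve the Poisson equation by two integrations. In both cases the equation itself gives polynomial bounds on all derivatives.

*Step 2: truncation.* Let $\bar\varepsilon=M_1\varepsilon$, with $M_1\ge1$ to be chosen. Put $\varpi=r(1+y^2)^{N_1}$. Let $\vartheta$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $U=w_0+\vartheta(\varpi)\Pi$.

For $N_1$ large, the functions
$$
\Pi,\quad(1+|y|)\Pi_y,\quad\Pi_{yy},\quad r\Pi_\xi,\quad r\Pi_{y\xi},\quad r^2\Pi_{\xi\xi}
$$
are bounded on $\{\varpi\le2\}$. So $H_\varepsilon[U]$ is bounded. Taylor's formula on $\{\varpi\le1\}$ then yields
$$
|H_\varepsilon[U]-\hat\Lambda|\le C\min(1,\varpi^s).
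$$

Choose $\beta>0$ with $\max(G(s),\Lambda_{\rm sep})<G(0)-4\beta$. By Lemmas 4 and 5, $f=\omega^+_{s,\bar\varepsilon}+k$ satisfies, for small $\varepsilon$,
$$
H_\varepsilon[f]\le\hat\Lambda-3\beta+C\mathbf 1_E .\tag{11}
$$
We take $N$ so large that $e^{(f-U)/q}\ge c\min(1,\varpi^s)$.

The gradient $D=\nabla(f-U)$ satisfies $|D|\le C(1+1/r)$, with $C$ independent of $M_1$. By (1), we can therefore fix $M_1$, and then $M_2$, so that $t=(f+M_2-U)/q$ satisfies
$$
|D\cdot(\hat a-a/q)D|\le\beta,\qquad |H_\varepsilon[U]-\hat\Lambda|\le\beta e^t,\qquad e^t\le C\varepsilon^{s/2}\text{ on }E.\tag{12}
$$

*Step 3: the super-solution.* Let $f^+=U+q\log(1+e^t)$ and $\tau=e^t/(1+e^t)$. By (3), (11) and (12),
$$
H_\varepsilon[f^+]-\hat\Lambda\le\tau\big(-3\beta+C\mathbf 1_E+\beta+\beta/2\big)\le C\varepsilon^{s/2}.
$$
Since $f^+\to\infty$ at infinity, Lemma 1(a) gives the upper bound.

*Step 4: the sub-solution.* For small $\varepsilon$, the open set $\{t<0\}$ is bounded and contains the origin. On it, let
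$$
f^-=U+qn\log(1-e^t),\qquad n=\frac1{mq}\ge1,\qquad \tau=\frac{e^t}{1-e^t}.
$$
By (3),
$$
H_\varepsilon[f^-]=H_\varepsilon[U]+n\tau\Big(H_\varepsilon[U]-H_\varepsilon[f]+\tfrac12D\cdot(\hat a-a/q)D\Big)+\tfrac12n\tau^2D\cdot(n\hat a-a/q)D.
$$
The last term is nonnegative by (1). Since $e^t\le\min(1,\tau)$, (11) and (12) give
$$
H_\varepsilon[f^-]-\hat\Lambda\ge-\beta\tau+n\tau\big(\tfrac32\beta-C\mathbf 1_E\big)\ge-C\varepsilon^{s/2}.
$$
Lemma 1(b) gives the lower bound. ∎

### 4.2 Sharpness of the Exponent

The function $G$ depends on $\lambda$ only through $\bar\lambda$. The values of $\lambda$ away from the diagonal can enter at order $\varepsilon^{\kappa/2}$.

**Theorem 8.** *Consider twins, and let $\bar\lambda\not\equiv0$ be bounded with all its derivatives, with $G'(0)<0$ and $\kappa<\infty$. Then $\bar\lambda$ has an extension $\lambda$ satisfying Assumption A and (10) for which*
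$$
\Lambda(\varepsilon)-G(0)=\varepsilon^{\kappa/2+o(1)}.
$$

*Proof.* *Step 1: a reference market.* First take $\lambda(z)=\bar\lambda(z_1)$. Then $H_\varepsilon[w_0]=G(0)$ for all $\varepsilon$, and all $\Lambda_l$ vanish. We check that $\Lambda_{\rm sep}<G(0)$.

With $\mathcal A=A_0+F\partial_\xi$, we have $H_0[w_0+q\log V]=G(0)+q\mathcal AV/V$. Fix $s\in(0,\kappa)$ and let $V=\exp\{(\omega^+_{s,0}-w_0)/q\}$. By Lemma 4, $\mathcal AV\le-\beta V+\varphi$, with $\beta>0$ and $0\le\varphi\in C_c^\infty(\Omega)$.

Let $K'=\operatorname{supp}\varphi$. By optional stopping, the $\mathcal A$-diffusion hits $K'$ from $z$ with probability at most $V(z)/\min_{K'}V$.

From $K'$, it reaches $\{V<\frac12\min_{K'}V\}$ within a fixed time with probability bounded below. To see this, let $y$ stay for a long time far out, where $\alpha'\le-c_0$ and $\xi$ contracts exponentially, and then return near $0$ in unit time.

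The expected total time spent in $K'$ is therefore bounded, and $V_1=\mathbb E\int_0^\infty\varphi(Z_t)\,dt\le CV$. Since $\kappa<\infty$, $\alpha$ is not affine, so $V_1$ is smooth by hypoellipticity. Now $\mathcal A(V+V_1)\le-c(V+V_1)$, which proves the claim.

*Step 2: a flat perturbation.* For small $\delta>0$, take
$$
\lambda=\bar\lambda(y)+\delta\operatorname{sign}(\Gamma)\,e^{-\xi^{-2}-|z|^2}\,(\bar\lambda+\rho w_0')(y).
$$
Condition (10) persists, because the super-solution of Lemma 5 has a bounded $y$-derivative. The Taylor coefficients along the diagonal are unchanged. Theorem 7 thus gives $|\Lambda(\varepsilon)-G(0)|\le C\varepsilon^{s/2}$ for every $s<\kappa$.

By (2), $H_\varepsilon[w_0]=G(0)+h$, where $h\ge0$, and $h>0$ wherever $\xi\neq0$ and $\bar\lambda+\rho w_0'\ne0$. The last function is not identically zero. Otherwise $e^{w_0}$ would be a positive eigenfunction of $\frac12\partial_{yy}+\alpha\partial_y$ with polynomial growth, hence constant, and then $\bar\lambda\equiv0$.

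Let $\mathcal A_\varepsilon$ be the linearization of $H_\varepsilon$ at $w_0$, and let $\mu_\varepsilon$ be its invariant law. These laws have uniformly bounded second moments. By convexity,
$$
\mathcal A_\varepsilon(w^\varepsilon-w_0)+h\le\Lambda(\varepsilon)-G(0).
$$
Apply Itô's formula to the stationary process, using the logarithmic growth of $w^\varepsilon-w_0$. For every compact $K\subset\Omega$ and small $\varepsilon$, we get
$$
\Lambda(\varepsilon)-G(0)\ge\int h\,d\mu_\varepsilon=\int e^{\mathcal A_\varepsilon}h\,d\mu_\varepsilon\ge c_K\,\mu_\varepsilon(K).\tag{13}
$$
The last step holds because $e^{\mathcal A_\varepsilon}h(z)$ is continuous in $(\varepsilon,z)$, and positive on $\Omega$ at $\varepsilon=0$.

*Step 3: the mass away from the diagonal.* Fix $s>\kappa$, so that $G(s)>G(0)$. Let $V=\exp\{(\omega^-_{s,\varepsilon}-w_0)/q\}$ and $D=q\nabla\log V$. Then
$$
q\,\mathcal A_\varepsilon V/V=H_\varepsilon[\omega^-_{s,\varepsilon}]-G(0)-h-\tfrac12D\cdot(\hat a-a/q)D.
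$$
The last two terms are bounded by errors of the form appearing in (8). Hence $\mathcal A_\varepsilon V\ge\beta V$ outside $K\cup E$ for some $\beta>0$, and $\mathcal A_\varepsilon V\ge-C$ on $K$. Also $V\le C_1\varepsilon^{s/2}$ on $E$, and $V\to0$ at infinity.

Let $\Theta$ be smooth and convex, zero on $[0,C_1]$, with slope one on $[2C_1,\infty)$. Integrating $\mathcal A_\varepsilon\Theta(\varepsilon^{-s/2}V)$ against $\mu_\varepsilon$ gives $\beta\int\Theta'V\,d\mu_\varepsilon\le C\mu_\varepsilon(K)$. Therefore
$$
\mu_\varepsilon(K)\ge c\,\varepsilon^{s/2}\,\mu_\varepsilon\big(V\ge2C_1\varepsilon^{s/2}\big).
$$

It remains to bound the last probability from below. Choose a ball $B$ centered at the origin with $\mu_\varepsilon(B)\ge\frac12$. For some $L'$, the event contains $B\cap\{|\xi|\ge L'\sqrt\varepsilon\}$.

Suppose the mass of this set tended to zero along a sequence. The laws of $(y,\xi/\sqrt\varepsilon)$ would then have a nonzero vague limit point that vanishes on an open set. This limit solves the adjoint equation of the elliptic operator $\mathcal T_0$ from Lemma 3, which contradicts the strong maximum principle.

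By (13), $\Lambda(\varepsilon)-G(0)\ge c\,\varepsilon^{s/2}$ for every $s>\kappa$. ∎

Thus, under (10), the $O(\varepsilon^2)$ accuracy of a first order expansion carries over to the growth rate when $\kappa>4$. It fails in general when $\kappa<4$.

## 5 An Example Where the Approximation Fails

**Theorem 9.** *Consider twins with $\alpha'(y_0)>0$ for some $y_0$, and let $p<0$. For every $M>0$ there is a Sharpe ratio $\lambda\ge1$ satisfying Assumption A with the following properties.*

*(i) For every $z$ off the diagonal and every $z'$ on it,*
$$
\limsup_{T\to\infty}\frac{u^0(T,z)}T+M\ \le\ \Lambda(0+)\ <\ \lim_{T\to\infty}\frac{u^0(T,z')}T .
$$

*(ii) If $\rho\ne0$, there is $C$ such that, for all small $\varepsilon>0$ and all $T\ge C\log(1/\varepsilon)$, the certainty equivalent of $\pi^0$ from wealth $x$ and factors $(y_0,y_0)$ is at most $xe^{-MT}$.*

*Proof.* Choose $\beta>0$ and $0<\delta<1/3$ with $\alpha'\ge2\beta$ on $[y_0-6\delta,y_0+6\delta]$. Let $\mathcal B_j=\{|y-y_0|\le j\delta,\ |\xi|\le j\delta\}$.

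For a large $n$, take a smooth $\lambda\ge1$ that equals $1$ on $\mathcal B_2$ and equals a constant $\lambda_n$ outside $\mathcal B_3$, where
$$
\tfrac12|\Gamma|\lambda_n^2\ge n(\beta+\|\alpha'\|_\infty).
$$
In this proof, constants without a subscript $n$ depend on neither $n$ nor $\varepsilon$.

### 5.1 The Jump in the Growth Rate

Treating $\mathcal B_3$ and its complement separately, we find
$$
H_0[-n\ell_0]=-\frac{nF}{\xi(1+\xi^2)}+\frac\Gamma2\lambda^2\le-n\beta\quad\text{on }\Omega .
$$
So $\Lambda_{\rm sep}\le-n\beta$. Since $-\ell_0\ge0$, the Feynman–Kac formula also gives
$$
u^0(\tau,z)\le-n\ell_0(\xi)-n\beta\tau\quad\text{on }\Omega.\tag{14}
$$
Similarly, $G(-n/q)\le\sup(\frac\Gamma2\bar\lambda^2-n\alpha')\le-n\beta$.

On the other hand, a Rayleigh test function supported where $\bar\lambda=1$ gives $G(0)\ge-C$. For large $n$, convexity therefore forces $G'(0)>0$. Since $|G'|\le q\|\alpha'\|_\infty$, Lemma 3 yields
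$$
-C\le\Lambda_{\rm tan}<G(0).
$$
By Theorem 6, $\Lambda(0+)=\Lambda_{\rm tan}$ for large $n$. Together with (14) and Lemma 2, this proves (i).

### 5.2 The Loss from the Zeroth Order Strategy

*Step 1: the hedging demand is large in the boundary layer.* We work in the variables $(y,\eta)$ on $\mathcal D=(y_0-\delta,y_0+\delta)\times(1,2)$. There $U=u^0$ solves
$$
U_\tau=\tfrac12U_{yy}+\frac{U_y^2}{2q}+(\alpha+\Gamma\rho)U_y+F_\varepsilon U_\eta+\frac\Gamma2,\qquad F_\varepsilon=\frac{F(y,\sqrt\varepsilon\,\eta)}{\sqrt\varepsilon}\to\alpha'(y)\eta.\tag{15}
$$
We remove the transport term with a signed test function.

As $\alpha$ is analytic and not affine, there are smooth probability densities $\psi_1,\psi_2$, compactly supported in $(y_0-\delta,y_0+\delta)$, with $\int\alpha'\psi_1\neq\int\alpha'\psi_2$. Fix a smooth probability density $\psi_0$ compactly supported in $(1,2)$. Set
$$
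\psi=\psi_0(\eta)\big(\psi_1+t_\varepsilon(\eta)(\psi_2-\psi_1)\big),\qquad t_\varepsilon=\frac{\int F_\varepsilon\psi_1\,dy}{\int F_\varepsilon(\psi_1-\psi_2)\,dy}.
$$
Then $\int F_\varepsilon\psi\,dy=0$ and $\int\psi\,dy=\psi_0$ for every $\eta$. Consequently,
$$
\partial_\eta(F_\varepsilon\psi)=\partial_yg_1,\qquad \psi-\psi_0\psi_1=\partial_yg_2,
$$
where $g_1,g_2$ are compactly supported in $\mathcal D$ and bounded uniformly in small $\varepsilon$.

Let $J(\tau)=\int U\psi$ and $\mathcal E(\tau)=1+\int_{\mathcal D}U_y^2$. Testing (15) against $\psi$ gives $|J'|\le C\mathcal E$, and $J(0)=0$.

By (14), $U\le-n\beta\tau/2$ on $\mathcal D$ once $\tau\ge\tau_\varepsilon=\frac2\beta\log\frac1\varepsilon$. For these $\tau$,
$$
-C\int_0^\tau\mathcal E\ \le\ J(\tau)=\int U\psi_0\psi_1-\int U_yg_2\ \le\ -\frac{n\beta\tau}2+C\mathcal E(\tau).
$$
Integrating over $\tau\in[T-1,T]$, we obtain
$$
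\int_0^T\mathcal E(\tau)\,d\tau\ge cnT\qquad\text{for }T\ge\tau_\varepsilon+2.\tag{16}
$$

*Step 2: the cost of this hedge.* Let $\tilde u(T,z)=\log\mathbb E[(X_T/x)^p]$ under $\pi^0$, in the market with parameter $\varepsilon$. Let $\mathcal M_\varepsilon$ be the physical generator of $(y,\eta)$. Then
$$
\tilde u_\tau=\mathcal M_\varepsilon\tilde u+\tfrac12\tilde u_y^2-\sqrt\varepsilon\,\tilde u_y\tilde u_\eta+\tilde u_\eta^2+p\pi^0(\lambda+\rho\tilde u_y)+\tfrac12|p|(1+|p|)(\pi^0)^2 .
$$
Since $p^2\rho^2<|p|(1+|p|)$, the quadratic form in $(\tilde u_y,\tilde u_\eta,\pi^0)$ is uniformly positive definite for small $\varepsilon$. Thus
$$
\tilde u_\tau\ge\mathcal M_\varepsilon\tilde u+c\big(\tilde u_y^2+\tilde u_\eta^2+(\pi^0)^2\big)-C\lambda^2.\tag{17}
$$

Take a smooth $\varphi$ with $\int\varphi^2=1$, compactly supported in $(y_0-2\delta,y_0+2\delta)\times(0,3)$ and positive on $\overline{\mathcal D}$. On its support, $\lambda=1$. Test (17) against $\varphi^2$. After one integration by parts, the gradient term absorbs $\mathcal M_\varepsilon\tilde u$.

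Because $\rho\ne0$, we have $(\pi^0)^2\ge cU_y^2-C$ on $\mathcal D$. So (16) gives
$$
\int\tilde u(T,\cdot)\,\varphi^2\ge(cn-C)T .
$$

By (17), for a small $c_1>0$, the function $e^{c_1\tilde u+C_n\tau}$ is a positive super-solution of $\partial_\tau=\mathcal M_\varepsilon$. The operators $\mathcal M_\varepsilon$ are uniformly elliptic, with locally uniformly bounded coefficients. Their time-one densities from $(y_0,0)$ are therefore bounded below on $\operatorname{supp}\varphi$, uniformly in $\varepsilon$.

Jensen's inequality now gives $\tilde u(T+1,z)\ge(cn-C)T-C_n$ at $z=(y_0,y_0)$. The certainty equivalent is $xe^{\tilde u/p}$. So (ii) follows by taking $n$ large and then $\varepsilon$ small. ∎

**Remark 2.** The horizon $\log(1/\varepsilon)$ has the right order. Differentiating the Feynman–Kac formula bounds the first two spatial derivatives of $u^0$ by $e^{C(1+T)}$. So $u^0$ solves the equations of both $u^\varepsilon$ and $\tilde u$ up to an error $\varepsilon e^{C(1+T)}$. By comparison, $u^\varepsilon-\tilde u\to0$ uniformly on horizons $T\le c\log(1/\varepsilon)$, for a small $c>0$.

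### 5.3 A Criterion on the Factor Dynamics

The stationary density of a twin factor is proportional to $e^{2\int\alpha}$. It is log-concave exactly when $\alpha$ is nonincreasing.

**Corollary 10.** *For twins, $\Lambda(0+)=G(0)$ holds for all $p$, $\rho$ and $\lambda$ allowed by Assumption A if and only if the stationary density is log-concave. In that case $\Lambda(\varepsilon)$ has an asymptotic expansion to all orders in $\varepsilon$.*

*Proof.* Necessity is Theorem 9(i). Conversely, let $\alpha'\le0$. By analyticity, $\alpha$ is strictly decreasing, so $\xi F<0$ on $\Omega$. By Lemma 2, $G'<0$ everywhere, so $\kappa=\infty$.

Fix $s>0$ and $\gamma\in(G(s),G(0))$. By Lemma 4, for large $M$,
$$
H_0[\omega^+_{s,0}+M\xi^2]=H_0[\omega^+_{s,0}]+2M\xi F\le\gamma\quad\text{on }\Omega .
$$
Thus (10) holds and Theorem 7 applies. ∎

**Remark 3.** If $p<0$ and $\alpha$ is not monotone, the exponent $\kappa$ in Theorem 8 can be arbitrarily small. For $\bar\lambda\equiv1$, integration by parts gives $G'(0)=-2q\int b^2\,d\nu_0<0$. For the profile of Theorem 9, $G'(0)>0$. Along the segment joining the two profiles, $G$ and $G'$ vary continuously. At the first zero of $G'(0)$, the analytic, convex, nonconstant function $G$ has a strict minimum at $0$. Hence $\kappa\to0$ as that profile is approached.

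## 6 Conclusion

For two analytic mean-reverting factors and a smooth bounded Sharpe ratio, we have identified the limit of the optimal long-run growth rate as the factor correlation tends to one. The linear equation of the perfectly correlated model gives this limit when the factors are not twins. For twins, the answer also depends on the stability of their gap under the investor's measure. The rate can have a full expansion, a fractional correction, or a jump. A strategy that is nearly optimal on every fixed horizon can be exponentially worse than cash on logarithmic ones.

We have not obtained a convergence rate for non-twins, or for twins outside (10). For $\rho\ne0$, the bounds (6) need not determine $\Lambda_{\rm tan}$. Square-root factors and models with more than two factors are outside our assumptions.
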